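# UNIFORM BOUNDEDNESS OF NORMS OF ALMOST CONVEX PROCESSES

Claude

*Autonomous unpublished manuscript*

□ *Let $F$ be the graphical lower limit of closed processes $F_\nu$ from $\mathbb R^n$ to a Hilbert space. For convex processes between Euclidean spaces, Henrion and Seeger proved that $\limsup\|F_\nu\|\le\|F\|$ if $F$ is nonempty-valued everywhere. We replace convexity by the requirement that the midpoint of every chord of $\operatorname{gr}F_\nu$ lie within $\alpha$ times half the chord length from $\operatorname{gr}F_\nu$. If $0<10\alpha<\operatorname{arccot}\|F\|$, the norms are still eventually bounded, and their upper limit exceeds $\|F\|$ by at most a universal multiple of $(1+\|F\|^2)^{1/2}\,2^{-(\operatorname{arccot}\|F\|)/\alpha}$. The range of $\alpha$ is optimal up to a factor 15, and the constant in the exponent is optimal. If $F$ itself is convex and nonempty-valued everywhere and $\alpha<4/25$, there is no excess. An application to discrete-time controllability is included.*

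**Keywords** Controllability; Convex processes; Midpoint defect; Painlevé–Kuratowski limits; Paraconvex sets; Positively homogeneous maps.

**AMS Subject Classification** 47H04; 49J53; 52A30.

## 1. INTRODUCTION

An approximation of a convex multivalued system need not be convex. This paper examines how the norms of such approximations behave.

Throughout, $Y$ is a real Hilbert space, $\mathbb R^n\times Y$ carries the Hilbert product norm, and $\mathbb B_n$ is the closed unit ball of $\mathbb R^n$. A map $F:\mathbb R^n\rightrightarrows Y$ is a *closed process* if

$$\operatorname{gr}F=\{(x,y)\mid y\in F(x)\}$$

is a closed cone containing the origin. It is *convex* if this cone is convex, and *strict* if all its values are nonempty. Its norm is

$$\|F\|=\sup_{\|x\|\le1}\operatorname{dist}[0,F(x)].$$

A process of finite norm is strict. Conversely, a strict convex process has finite norm, as one sees by combining values at the vectors $\pm e_1,\dots,\pm e_n$. The *lower limit* $F=\liminf_{\nu\to\infty}F_\nu$ of a sequence of closed processes is the closed process given by

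$$\operatorname{gr}F=\{z\mid \operatorname{dist}[z,\operatorname{gr}F_\nu]\to0\}.$$

Henrion and Seeger [4, Theorem 5.3] proved that if $Y=\mathbb R^m$, all the $F_\nu$ are convex, and $F$ is strict, then

$$\limsup_{\nu\to\infty}\|F_\nu\|\le\|F\|.\tag{1.1}$$

They also showed that the norms may diverge if convexity is dropped [4, Example 3.3] or if the domain is infinite dimensional [4, Section 5.4]. This leaves the following question:

$$\begin{cases}\text{how much nonconvexity does uniform boundedness tolerate,}\\ \text{and by how much can (1.1) then fail?}\end{cases}$$

We measure nonconvexity by a number $\mu(F_\nu)\in[0,1]$, the midpoint defect of Section 2. Put $\bar\mu=\limsup_\nu\mu(F_\nu)$. Our main result, Theorem 4.2, states that if $10\bar\mu<\operatorname{arccot}\|F\|$, then

$$\limsup_{\nu\to\infty}\|F_\nu\|\le\|F\|+2^{13}\sqrt{1+\|F\|^2}\;2^{-(\operatorname{arccot}\|F\|)/\bar\mu}.\tag{1.2}$$

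The last term is read as $0$ when $\bar\mu=0$, so the theorem of [4] is a special case. The constants are independent of $n$ and $Y$, and the error is smaller than every power of $\bar\mu$ as $\bar\mu\to0$. Section 5 shows that an error does occur, that the constant $\operatorname{arccot}\|F\|$ in the exponent is exact, and that the smallness hypothesis has the right order. When the limit is strict and convex, (1.1) holds unchanged as soon as $\bar\mu<4/25$ (Theorem 4.3).

Convex processes of finite norm are Lipschitz by Robinson's theorem [8], and the perturbation theory of metric regularity (cf. [3]) carries Lipschitz estimates over to certain nonconvex maps. A common Lipschitz constant for the $F_\nu$ would give (1.1), so by Section 5.2 no such constant is available under our hypotheses. We prove instead a Lipschitz estimate valid down to an exponentially small scale. It combines the retraction technique of Michael [6] with the halving argument familiar from Zygmund's quasi-smooth functions [9, 10].

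## 2. HOW DOES ONE MEASURE THE LACK OF CONVEXITY?

**Definition 2.1.** The *midpoint defect* $\mu(K)$ of a nonempty closed subset $K$ of a Hilbert space is the least $\alpha\ge0$ such that

$$\operatorname{dist}\Big[\frac{a+b}2,K\Big]\le\alpha\,\frac{\|a-b\|}2\qquad\forall a,b\in K.$$

For a closed process, we write $\mu(F)=\mu(\operatorname{gr}F)$.

One always has $\mu(K)\le1$, and $\mu(K)=0$ exactly when $K$ is convex. The definition is a two-point version of Michael's paraconvexity [6], and a scale-invariant version of the approximate convexity studied in [2].

**Example 2.2.** Let $h:\mathbb R^n\to Y$ be continuous and positively homogeneous, and satisfy Zygmund's condition $\|h(a)+h(b)-2h(\frac{a+b}2)\|\le\alpha\|a-b\|$. Then $\mu(h)\le\alpha$.

**Example 2.3.** If any $a,b\in K$ are joined in $K$ by a path of length at most $L\|a-b\|$, then $\mu(K)\le\sqrt{L^2-1}$. To see this, apply the parallelogram law at the point that halves the path.

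**Proposition 2.4.** *If $T=I+E$, where $E$ is $\varepsilon$-Lipschitz on the whole space and $\varepsilon<1$, then $T(K)$ is closed and*

$$\mu(T(K))\le\frac{\mu(K)+2\varepsilon}{1-\varepsilon}.$$

*Proof.* Closedness follows from $\|Ta-Tb\|\ge(1-\varepsilon)\|a-b\|$ and completeness. Let $a,b\in K$, $s=\|a-b\|/2$, and $\alpha>\mu(K)$. Take $m\in K$ within $\alpha s$ of $(a+b)/2$. Then $m$ is within $(1+\alpha)s$ of both $a$ and $b$, so

$$\|Tm-(Ta+Tb)/2\|\le\alpha s+\varepsilon(1+\alpha)s.$$

Now use $\|Ta-Tb\|/2\ge(1-\varepsilon)s$ and let $\alpha\downarrow\mu(K)$. □

## 3. RETRACTIONS ONTO ALMOST CONVEX SETS

If $\mu(K)<\alpha$, we can fix for all $a,b\in K$ a point $m(a,b)\in K$ with

$$\Big\|m(a,b)-\frac{a+b}2\Big\|\le\alpha\,\frac{\|a-b\|}2.\tag{3.1}$$

The next lemma adapts known ideas. Its first step is an averaging argument of the kind used for approximately convex sets (see [2, Section 6] and the work of Bruck, Larsson, and Casini and Papini discussed there). Its second step is Michael's iteration [6], for which Repovš and Semenov [7, Proposition 3.4] obtained a comparable constant in Hilbert space. Retractions of this kind were combined with fixed point arguments in [1].

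**Lemma 3.1.** *Let $K$ be a nonempty closed subset of a Hilbert space $Z$, with $\mu(K)<\alpha\le4/25$. Put $\lambda=(1-16\alpha^2)^{-1/2}$, so that $\lambda^2\le2$. There is a continuous map $R:Z\to K$ such that*

$$\|R(z)-z\|\le\lambda\operatorname{dist}[z,K]\qquad\forall z\in Z.$$

*Proof.* Write $d(z)=\operatorname{dist}[z,K]$ and $\kappa=\alpha/(\sqrt2-1-\alpha)$. Note that $\kappa<4\alpha$.

*Step 1.* Let $\xi$ be a random vector taking finitely many values in $K$, and let $\sigma(\xi)=(\mathbb E\|\xi-\mathbb E\xi\|^2)^{1/2}$. We claim that

$$d(\mathbb E\xi)\le\kappa\,\sigma(\xi).\tag{3.2}$$

Let $\xi'$ be an independent copy of $\xi$, and put $\xi_1=m(\xi,\xi')$. The average $(\xi+\xi')/2$ has mean $\mathbb E\xi$ and standard deviation $\sigma(\xi)/\sqrt2$. By (3.1), its $L^2$-distance from $\xi_1$ is at most $\alpha\sigma(\xi)/\sqrt2$. Hence

$$\|\mathbb E\xi_1-\mathbb E\xi\|\le\frac{\alpha}{\sqrt2}\,\sigma(\xi),\qquad\sigma(\xi_1)\le\frac{1+\alpha}{\sqrt2}\,\sigma(\xi).$$

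Iterating and summing a geometric series, we obtain $K$-valued random vectors $\xi_k$ with $\|\mathbb E\xi_k-\mathbb E\xi\|\le\kappa\sigma(\xi)$. Since $d(\mathbb E\xi_k)\le\sigma(\xi_k)\to0$, this proves (3.2).

*Step 2.* Because $1+\lambda^2\kappa^2<1+16\alpha^2\lambda^2=\lambda^2$, there is $t>1$ with $t^2(1+\lambda^2\kappa^2)\le\lambda^2$. In particular, $t\kappa<1$. The open sets $\{z\mid\|z-a\|<t\,d(z)\}$, $a\in K$, cover $Z\setminus K$. Take a locally finite partition of unity $\{p_a\}$ on $Z\setminus K$ subordinate to this cover. Define $S(z)=\sum_ap_a(z)a$ off $K$, and $S(z)=z$ on $K$. Then $\|S(z)-z\|\le t\,d(z)$, so $S$ is continuous on all of $Z$.

For $z\notin K$, let $\xi$ equal $a$ with probability $p_a(z)$. Then

$$\|S(z)-z\|^2+\sigma(\xi)^2=\mathbb E\|\xi-z\|^2\le t^2d(z)^2.$$

By (3.2) and the Cauchy–Schwarz inequality,

$$d(S(z))\le t\kappa\,d(z),\qquad\|S(z)-z\|+\lambda\,d(S(z))\le\lambda\,d(z).$$

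Both inequalities also hold on $K$. By the first, $\|S^{k+1}(z)-S^k(z)\|\le t(t\kappa)^kd(z)$, and the iterates $S^k$ converge uniformly on bounded sets to a continuous map $R:Z\to K$. Summing the second along the iterates gives the required estimate. □

We also need a standard form of Brouwer's theorem.

**Lemma 3.2.** *Let $f:r\mathbb B_n\to\mathbb R^n$ be continuous, with $\|f(p)-p\|\le\varepsilon<r$ whenever $\|p\|=r$. Then the range of $f$ contains $(r-\varepsilon)\mathbb B_n$.*

*Proof.* Let $\|x\|\le r-\varepsilon$, and let $\Pi$ be the metric projection onto $r\mathbb B_n$. There is a fixed point $p=\Pi(p-f(p)+x)$. The vector $p-f(p)+x$ lies in $r\mathbb B_n$. This is automatic if $\|p\|<r$, and follows from the hypothesis if $\|p\|=r$. Hence $f(p)=x$. □

## 4. ALMOST CONVEX PROCESSES

The next lemma is our substitute for Robinson's Lipschitz estimate. The idea is that halving a chord turns it by at most about $\alpha$. A chord whose angle with a horizontal vector is $\pi/2-\gamma$ can thus be halved about $\gamma/\alpha$ times before that angle ceases to be acute.

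**Lemma 4.1.** *Let $G:\mathbb R^n\rightrightarrows Y$ be a closed process, let $0<\gamma\le\pi/2$, and let $\mu(G)<\alpha\le\gamma/10$. Suppose that*

$$\begin{cases}\text{for each unit vector }u\in\mathbb R^n\text{ there is a nonzero}\\ w\in\operatorname{gr}G\text{ with }\angle(w,(u,0))\le\pi/2-\gamma.\end{cases}\tag{4.1}$$

*Then, for all $z_0=(x_0,y_0)\in\operatorname{gr}G$ and all $x\in\mathbb R^n$,*

$$\operatorname{dist}[y_0,G(x)]\le\max\Big\{\frac8\alpha\|x-x_0\|,\ 2^{13-\gamma/\alpha}\|z_0\|\Big\}.\tag{4.2}$$

*Proof.* Put $K=\operatorname{gr}G$, and note that $\alpha\le\pi/20<4/25<1/6$. Let $\ell$ be any number greater than the right-hand side of (4.2).

*Step 1.* We show that for each unit vector $u$ there is $v$ such that

$$z_0+v\in K,\qquad\ell/3\le\|v\|\le\ell,\qquad\langle v,(u,0)\rangle\ge5\alpha\|v\|.\tag{4.3}$$

Take $w$ as in (4.1), scaled so that $\|w\|=\max\{\|z_0\|,\ell/2\}$. Define $v_0,v_1,\dots$ by

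$$z_0+v_0=m(2z_0,2w),\qquad z_0+v_{k+1}=m(z_0,z_0+v_k).$$

By (3.1),

$$\|v_0-w\|\le2\alpha\|w\|,\qquad\|v_{k+1}-v_k/2\|\le\alpha\|v_k/2\|.\tag{4.4}$$

Thus all $v_k$ are nonzero, $\angle(v_0,w)\le\arcsin2\alpha$, and $\angle(v_{k+1},v_k)\le\arcsin\alpha$. Let $N=\lfloor\gamma/\alpha\rfloor-9\ge1$. Since $\arcsin t\le t+t^3/5$ on $[0,1/3]$,

$$\arcsin2\alpha+N\arcsin\alpha\le(N+2)\alpha+(N+8)\alpha^3/5\le\gamma-7\alpha+\gamma\alpha^2/5\le\gamma-6\alpha.$$

Hence $\angle(v_k,(u,0))\le\pi/2-6\alpha$ for $k\le N$. As $6\alpha<1$, we have $\sin6\alpha\ge5\alpha$. So $v_0,\dots,v_N$ all satisfy the first and last conditions in (4.3).

By (4.4), $\|v_0\|\ge\ell/3$ and $\|v_{k+1}\|\ge\|v_k\|/3$. If $\|w\|=\ell/2$, then $\|v_0\|\le\ell$. Otherwise $\|w\|=\|z_0\|$ and, because $e^\gamma<8$,

$$\|v_N\|\le(1+2\alpha)(1+\alpha)^N2^{-N}\|z_0\|\le e^\gamma\,2^{10-\gamma/\alpha}\|z_0\|\le\ell.$$

In both cases, the first $v_k$ with $\|v_k\|\le\ell$ satisfies (4.3).

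*Step 2.* Put $r=2\ell/(15\alpha)$. For $u$ and $v$ as in (4.3),

$$\|(ru,0)-v\|^2\le r^2-\tfrac43\ell\|v\|+\|v\|^2\le r^2-\ell^2/3\le(1-18\alpha^2)r^2.$$

Let $\lambda$ and $R$ be as in Lemma 3.1. Since $1-18\alpha^2\le(1-16\alpha^2)(1-\alpha^2)^2$, we get

$$\lambda\operatorname{dist}[z_0+(p,0),K]\le(1-\alpha^2)r\qquad\text{whenever }\|p\|=r.$$

Apply Lemma 3.2 to the first component of $p\mapsto R(z_0+(p,0))-z_0$. As $\|x-x_0\|\le\alpha\ell/8\le\alpha^2r$, there are $p\in r\mathbb B_n$ and $y\in G(x)$ with $R(z_0+(p,0))=(x,y)$. Because $z_0\in K$, Lemma 3.1 gives

$$\|x-x_0-p\|^2+\|y-y_0\|^2\le\lambda^2\|p\|^2.$$

Using $\lambda^2-1=16\alpha^2\lambda^2\le32\alpha^2$, we conclude that

$$\|y-y_0\|^2\le(\lambda^2-1)r^2+2r\|x-x_0\|\le34\alpha^2r^2<\ell^2.$$

This proves (4.2). □

### 4.1. Uniform Boundedness as Consequence of Almost Convexity

**Theorem 4.2.** *Let $F_\nu:\mathbb R^n\rightrightarrows Y$ be closed processes whose lower limit $F$ has finite norm. Suppose that $\bar\mu=\limsup_{\nu\to\infty}\mu(F_\nu)$ satisfies*

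$$\bar\mu<\tfrac1{10}\operatorname{arccot}\|F\|.\tag{4.5}$$

*Then,*

(a) *with the last term read as $0$ if $\bar\mu=0$,*

$$\limsup_{\nu\to\infty}\|F_\nu\|\le\|F\|+2^{13}\sqrt{1+\|F\|^2}\;2^{-(\operatorname{arccot}\|F\|)/\bar\mu};$$

(b) *from some index on, the $F_\nu$ are strict and their norms have a common bound.*

*Proof.* It suffices to prove (a). Choose $\alpha$ and $\gamma$ with $\bar\mu<\alpha\le\gamma/10$ and $\gamma<\operatorname{arccot}\|F\|$.

We claim that $F_\nu$ satisfies (4.1) for all large $\nu$. If not, then along a subsequence (4.1) fails at unit vectors $u_\nu$ converging to some $u$. Since $\arctan\|F\|<\pi/2-\gamma$, there is $y\in F(u)$ with $\arctan\|y\|<\pi/2-\gamma$. Take $w_\nu\in\operatorname{gr}F_\nu$ converging to $(u,y)$. Then $\angle(w_\nu,(u_\nu,0))\to\arctan\|y\|$, a contradiction. Hence Lemma 4.1 applies to $F_\nu$ for all large $\nu$.

Next, choose a subsequence and points $x_\nu\in\mathbb B_n$ along which $\operatorname{dist}[0,F_\nu(x_\nu)]$ tends to $L=\limsup_\nu\|F_\nu\|\in[0,\infty]$. We may assume that $x_\nu\to\bar x$. Let $\bar y\in F(\bar x)$, and take $(\bar x_\nu,\bar y_\nu)\in\operatorname{gr}F_\nu$ converging to $(\bar x,\bar y)$. By (4.2),

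$$\operatorname{dist}[0,F_\nu(x_\nu)]\le\|\bar y_\nu\|+\frac8\alpha\|x_\nu-\bar x_\nu\|+2^{13-\gamma/\alpha}\|(\bar x_\nu,\bar y_\nu)\|.$$

In the limit, $L\le\|\bar y\|+2^{13-\gamma/\alpha}\sqrt{1+\|\bar y\|^2}$. Take the infimum over $\bar y\in F(\bar x)$, and then let $\alpha\downarrow\bar\mu$ and $\gamma\uparrow\operatorname{arccot}\|F\|$. □

If $\bar\mu=0$, passing to the limit in Definition 2.1 shows that $F$ is convex. Strictness of $F$ then implies (4.5), and (a) becomes (1.1).

### 4.2. The Case of a Convex Limit

If the limit is convex, the admissible defect does not depend on its norm and the error term disappears.

We first record a consequence of Lemma 3.1. If $\limsup_\nu\mu(F_\nu)<4/25$, the lemma provides continuous maps $R_\nu:\mathbb R^n\times Y\to\operatorname{gr}F_\nu$ for all large $\nu$. The functions $\operatorname{dist}[\cdot,\operatorname{gr}F_\nu]$ are 1-Lipschitz and tend to zero pointwise on the graph of the lower limit $F$. Therefore

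$$R_\nu(z)\to z\quad\text{uniformly on compact subsets of }\operatorname{gr}F.\tag{4.6}$$

**Theorem 4.3.** *Let $F_\nu:\mathbb R^n\rightrightarrows Y$ be closed processes with $\limsup_\nu\mu(F_\nu)<4/25$. If their lower limit $F$ is strict and convex, then $\limsup_\nu\|F_\nu\|\le\|F\|$.*

*Proof.* Fix $0<\varepsilon<1/2$. Cover $\mathbb B_n$ by finitely many open balls of radius $\varepsilon$ with centers $x_i\in\mathbb B_n$, and let $\{\varphi_i\}$ be a subordinate partition of unity. Choose $y_i\in F(x_i)$ with $\|y_i\|\le\|F\|+\varepsilon$. The continuous map $h(p)=\sum_i\varphi_i(p)(x_i,y_i)$ sends $\mathbb B_n$ into $\operatorname{gr}F$.

By (4.6), for large $\nu$ and all $p\in\mathbb B_n$, the first component of $R_\nu(h(p))$ is within $2\varepsilon$ of $p$, and the second has norm at most $\|F\|+2\varepsilon$. Lemma 3.2 and positive homogeneity give

$$\|F_\nu\|\le\frac{\|F\|+2\varepsilon}{1-2\varepsilon}.$$

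Let $\nu\to\infty$ and then $\varepsilon\to0$. □

## 5. OPTIMALITY OF THE MAIN THEOREM

In this section, $M>0$ is fixed and $\gamma=\operatorname{arccot}M\in(0,\pi/2)$.

### 5.1. A Counterexample for Larger Defects

The factor $1/10$ in (4.5) cannot be replaced by $3/2$ for any positive value of the norm.

**Proposition 5.1.** *There are strict closed processes $F_\nu:\mathbb R^2\rightrightarrows\mathbb R^2$ whose lower limit has norm $M$, such that $\sup_\nu\mu(F_\nu)<\frac32\operatorname{arccot}M$ and $\|F_\nu\|\to\infty$.*

*Proof.* For $0\le\eta\le1$, define a closed process $H_\eta$ by

$$\operatorname{gr}H_\eta=\{(x,y)\mid Mx_1\le|y_1|+\eta y_2,\ \ Mx_2=sy_1\text{ for some }s\in[\eta,1]\}.$$

For $\eta>0$, one has $(Mx_2,Mx_1/\eta)\in H_\eta(x)$, so $H_\eta$ is strict. Every $y\in H_\eta(1,0)$ has $y_1=0$ and $y_2\ge M/\eta$, so $\|H_\eta\|\ge M/\eta$.

The lower limit of $F_\nu=H_{1/\nu}$ is $H_0$. One inclusion follows by passing to the limit in the constraints. For the other, replace $x_1$ by $x_1+\eta y_2/M$ and $s$ by $\max\{s,\eta\}$. The set $H_0(x)$ contains one of the points $(\pm M\|x\|,0)$, and $\operatorname{dist}[0,H_0(1,0)]=M$. Hence $\|H_0\|=M$.

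It remains to estimate the defect. The parts of $\operatorname{gr}H_\eta$ on which $y_1\ge0$ and $y_1\le0$ are convex. So consider points $a,b$ of the graph with $y_1$-coordinates $P>0$ and $-Q<0$, and with parameters $s$ and $s'$. By symmetry, assume $P\ge Q$, so that $Q\le\|a-b\|/2$. Their midpoint $(x,y)$ satisfies

$$Mx_1\le|y_1|+\eta y_2+Q,\qquad Mx_2=sy_1+(s-s')Q/2.$$

It is therefore within $\sqrt5\,Q/(2M)$ of the graph. Consequently,

$$\mu(H_\eta)\le\min\Big\{1,\frac{\sqrt5}{2M}\Big\}<\frac{3\pi}8\min\Big\{1,\frac1M\Big\}\le\frac32\operatorname{arccot}M.\qquad\square$$

### 5.2. Sharpness of the Exponent

Let $\Delta(M,\alpha)$ be the supremum of $\limsup_\nu\|F_\nu\|-M$ over all $n$, all $Y$, and all sequences of closed processes with

$$\Big\|\liminf_{\nu\to\infty}F_\nu\Big\|\le M,\qquad\limsup_{\nu\to\infty}\mu(F_\nu)\le\alpha.$$

We bound $\Delta$ from below by means of a planar horn enclosed by two slowly turning logarithmic spirals. Such spirals are a classical source of almost isometric deformations (cf. John [5]), and the related function $t\ln t$ underlies the examples in [2].

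Below, $c>0$ is small and $t^+=\max\{t,0\}$. The constants in $O(\cdot)$ and the meaning of "small" depend only on $M$. Write the points of $\mathbb R^2$ as $(r\sin\omega,r\cos\omega)$. For $t\ge0$, set

$$W_t=\{0\}\cup\{r>0,\ |\omega|\le w_t(r)\},\qquad w_t(r)=\min\{\gamma,\ c\,(\ln(r/t))^+\},$$

with $w_0\equiv\gamma$. Thus $W_0$ is the convex wedge $\{(p,q)\mid q\ge M|p|\}$. Each $W_t$ is a closed subset of $W_0$, and $sW_t=W_{st}$ for $s>0$. The function $t\mapsto w_t(r)$ varies only on $[re^{-\gamma/c},r]$, where its derivative is $-c/t$. Moving points along circles about the origin therefore gives

$$W_t\subseteq W_{t'}+c\,e^{\gamma/c}|t-t'|\,\mathbb B_2.\tag{5.1}$$

**Lemma 5.2.** *Uniformly in $t\ge0$, one has $\mu(W_t)\le c\ln2+O(c^2)$.*

*Proof.* Let $a,b\in W_t$ with $\|a\|\le\|b\|$, and suppose that $q=(a+b)/2\notin W_t$. After rescaling (which changes $t$) and reflecting, we may assume that $\|q\|=1$ and that $q$ has polar angle $w_t(1)+\beta$ with $0<\beta\le\gamma$. Put $s=\|a-b\|/2$. Since $a,b\in W_0$,

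$$s\le(\|a\|+\|b\|)/2\le1/\cos\gamma.$$

Let $u$ and $u^\perp$ be the unit vectors with polar angles $w_t(1)$ and $w_t(1)+\pi/2$. Then $u\in W_t$, so $\operatorname{dist}[q,W_t]\le\beta$.

Let $f(r)=r(\ln r)^+$, with $f(0)=0$. For $z\in W_t$ with polar coordinates $(r,\omega)$, the angle $\theta=\omega-w_t(1)$ satisfies $|\theta|\le2\gamma<\pi$ and $\theta\le c(\ln r)^+$. Hence

$$\langle z,u^\perp\rangle=r\sin\theta\le c\,f(\|z\|),\tag{5.2}$$

$$\|z\|-\langle z,u\rangle=|\langle z,u^\perp\rangle|\tan(|\theta|/2)\le|\langle z,u^\perp\rangle|\tan\gamma.\tag{5.3}$$

As $\|a\|,\|b\|\le1+s$, inequality (5.2) bounds $\langle a,u^\perp\rangle$ and $\langle b,u^\perp\rangle$ from above by $O(cs)$. Their sum is $2\sin\beta>0$, so both are $O(cs)$ in absolute value. Now (5.3) gives $\|a\|+\|b\|\le2+O(cs)$. It follows that

$$\|a\|\le1+O(cs),\qquad\|b\|\le1+\min\{s,1\}+O(cs).$$

The function $f$ is nondecreasing and Lipschitz on bounded sets. By convexity, $f(1+\tau)\le2\tau\ln2$ for $0\le\tau\le1$. Therefore

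$$\sin\beta\le\frac c2\big(f(\|a\|)+f(\|b\|)\big)\le s\big(c\ln2+O(c^2)\big).$$

Since $\beta=\sin\beta+O(\sin^3\beta)$ and $s$ is bounded, the same estimate holds for $\beta$. □

**Theorem 5.3.** *For each $M>0$ there is $k>0$ such that, for all sufficiently small $\alpha>0$,*

$$k\,\alpha^9\,2^{-(\operatorname{arccot}M)/\alpha}\le\Delta(M,\alpha)\le2^{13}\sqrt{1+M^2}\;2^{-(\operatorname{arccot}M)/\alpha}.$$

*In particular,*

$$\lim_{\alpha\downarrow0}\ \alpha\log_2\Delta(M,\alpha)=-\operatorname{arccot}M.$$

*The lower bound already holds for processes from $\mathbb R^2$ to $\mathbb R^3$.*

*Proof.* The upper bound follows from Theorem 4.2, because the right-hand side of (1.2) increases with $\|F\|$ and with $\bar\mu$. We prove the lower bound in five steps.

*Step 1: construction.* Put $\rho=c^5e^{-\gamma/c}$ and $g=c^4\rho/2$. The cone

$$C=\{(x,y)\in\mathbb R^2\times\mathbb R^3\mid(x_2,y_2)\in W_{\rho x_1^+},\ \ y_1\ge(M+g)x_1\}$$

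is closed by (5.1). For $0\le\eta\le c^2$, let $T_\eta(x,y)=(x_1,\tilde x_2,\tilde y_1,y_2,y_3)$, where

$$\tilde x_2=x_2+c^2\operatorname{sgn}(y_3)\,(|y_3|-\rho x_1^+)^++\eta y_3,\tag{5.4}$$

$$\tilde y_1=y_1-c^2|\tilde x_2|-c^2\min\big\{|y_3|,\ (\rho x_1^+-\|(x_2,y_2)\|)^+\big\}.\tag{5.5}$$

The map $T_\eta-I$ is positively homogeneous and $O(c^2)$-Lipschitz. By Proposition 2.4, $T_\eta(C)$ is the graph of a closed process $G_\eta:\mathbb R^2\rightrightarrows\mathbb R^3$. Each value of $G_\eta$ is stable under increasing the first coordinate.

*Step 2: the defect.* Let $a,b\in C$ have midpoint $(x,y)$, and put $s=\|a-b\|/2$ and $t=\rho x_1^+$. By (5.1), the $(x_2,y_2)$-components of $a$ and $b$ lie within $ce^{\gamma/c}\rho s=c^6s$ of $W_t$. Hence

$$\operatorname{dist}[(x_2,y_2),W_t]\le c^6s+\mu(W_t)(1+c^6)s.$$

The linear constraint in $C$ holds at the midpoint and involves neither $x_2$ nor $y_2$. So Lemma 5.2 yields $\mu(C)\le c\ln2+O(c^2)$. By Proposition 2.4, there is $A>0$, depending only on $M$, such that

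$$\mu(G_\eta)\le c\ln2+Ac^2.\tag{5.6}$$

*Step 3: $\|G_\eta\|\ge M+g$ for $\eta>0$.* Consider a point of $C$ with $x_1=1$ and $\tilde x_2=0$. If $y_3\ne0$, then (5.4) forces $x_2\ne0$. The definition of $W_\rho$ then gives $\|(x_2,y_2)\|>\rho$. So the minimum in (5.5) vanishes, as it also does when $y_3=0$. Thus $\tilde y_1=y_1\ge M+g$, and $\operatorname{dist}[0,G_\eta(1,0)]\ge M+g$.

*Step 4: $\|G_0\|\le M$.* Taking $y_3=0$ shows that

$$(y_1,y_2,0)\in G_0(\xi)\quad\text{if}\quad(\xi_2,y_2)\in W_{\rho\xi_1^+}\ \text{ and }\ y_1\ge(M+g)\xi_1-c^2|\xi_2|.\tag{5.7}$$

For each $\xi\in\mathbb R^2$, we need an element of $G_0(\xi)$ of norm at most $M\|\xi\|$. If $\xi_1\le0$, take $(0,M|\xi_2|,0)$. Otherwise, normalize so that $\xi_1=1$, and put $s=|\xi_2|$. There are three cases.

(i) Let $s\ge c^5$. As $c^5=\rho e^{\gamma/c}$, the point $(\xi_2,Ms)$ lies in $W_\rho$. Also $c^2s\ge g$. By (5.7), $G_0(\xi)$ contains $(M,Ms,0)$, whose norm is $M\|\xi\|$.

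(ii) Let $c^2\rho\le s<c^5$, and put $y_2=\max\{3\rho,s/c\}$. The point $(\xi_2,y_2)$ has $|\omega|\le c$ and $w_\rho(r)\ge\min\{\gamma,c\ln3\}\ge c$, so it lies in $W_\rho$. As $g\le c^2s/2$, relation (5.7) gives $(M-c^2s/2,\,y_2,\,0)\in G_0(\xi)$. For small $c$,

$$y_2^2\le\max\{9\rho s/c^2,\ c^3s\}=c^3s.$$

The squared norm of this element is thus at most $M^2-Mc^2s+c^4s^2/4+c^3s\le M^2$.

(iii) Let $s<c^2\rho$. Choose $y_3$ with $|y_3|=\rho+s/c^2$ and $y_3\xi_2\ge0$. The map $T_0$ sends the point $((1,0),(M+g,0,y_3))$ of $C$ to

$$\big(\xi,\ (M+g-c^2s-c^2\rho,\ 0,\ y_3)\big).$$

Since $g\le c^2\rho/2$, increasing the first coordinate gives $(M-c^2\rho/2,\,0,\,y_3)\in G_0(\xi)$. Its squared norm is at most $M^2-Mc^2\rho+5\rho^2\le M^2$ for small $c$.

*Step 5: conclusion.* Let $F_\nu=G_{c^2/\nu}$. Because $T_\eta\to T_0$ pointwise as $\eta\to0$, the graph of the lower limit $F$ contains $\operatorname{gr}G_0$. Hence $\|F\|\le M$, whereas $\|F_\nu\|\ge M+g$ for all $\nu$.

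Given a small $\alpha>0$, choose $c>0$ with $c\ln2+Ac^2=\alpha$. Then $\alpha\le c\le\alpha/\ln2$ and

$$\frac1c=\frac{\ln2+Ac}\alpha\le\frac{\ln2}\alpha+\frac A{\ln2}.$$

By (5.6),

$$\Delta(M,\alpha)\ge g=\tfrac12c^9e^{-\gamma/c}\ge\tfrac12e^{-A\gamma/\ln2}\,\alpha^9\,2^{-\gamma/\alpha}.\qquad\square$$

**Remark 5.4.** We have not determined the best numerical factor in (4.5), nor the exact order of the prefactor in Theorem 5.3.

## 6. AN APPLICATION TO CONTROL THEORY

Robustness of controllability within the class of convex processes is proved for differential inclusions in [4, Theorem 6.3]. In discrete time, our method allows nonconvex perturbations.

**Definition 6.1.** A process $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is *controllable in $N$ steps* if each $\xi\in\mathbb R^n$ is the endpoint $\varrho_N$ of a trajectory with $\varrho_0=0$ and $\varrho_{k+1}\in F(\varrho_k)$.

**Theorem 6.2.** *Let $F_\nu:\mathbb R^n\rightrightarrows\mathbb R^n$ be closed processes with $\limsup_\nu\mu(F_\nu)<4/25$. If their lower limit $F$ is strict, convex, and controllable in $N$ steps, then $F_\nu$ is controllable in $N$ steps for all large $\nu$.*

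*Proof.* Put $q=n(N+1)$, and consider the linear map

$$L\big((x_1,y_1),\dots,(x_N,y_N)\big)=(x_1,\ x_2-y_1,\ \dots,\ x_N-y_{N-1},\ y_N)\in\mathbb R^q.$$

It maps the convex cone $(\operatorname{gr}F)^N$ onto $\mathbb R^q$. Indeed, strictness allows us to prescribe the first $N$ blocks, and adding a trajectory from the origin adjusts the last one. Choose $z_i^\pm\in(\operatorname{gr}F)^N$ with $Lz_i^\pm=\pm e_i$. Then

$$h(p)=\sum_{i=1}^q\big(p_i^+z_i^++(-p_i)^+z_i^-\big)$$

is a continuous right inverse of $L$ with values in $(\operatorname{gr}F)^N$. By (4.6), the maps $L\circ(R_\nu\times\dots\times R_\nu)\circ h$ converge to the identity uniformly on $\mathbb B_q$. By Lemma 3.2, the cone $L((\operatorname{gr}F_\nu)^N)$ contains $\frac12\mathbb B_q$ for large $\nu$, and so equals $\mathbb R^q$. A preimage of $(0,\dots,0,\xi)$ in $(\operatorname{gr}F_\nu)^N$ is a trajectory of $F_\nu$ from $0$ to $\xi$. □
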